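\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{geometry}

\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\cG{\mathcal{G}}
\newcommand\cK{\mathcal{K}}
\newcommand\ud{\mathrm{d}}
\newcommand\eps{\varepsilon}
\newcommand\ind{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Singular control without pathwise uniqueness]{Singular stochastic control without pathwise uniqueness:\\ the exact modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
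\subjclass[2020]{93E20, 60H10, 60G40, 49L20}
\keywords{singular control, discretionary stopping, strong solutions, Brownian filtration, dynamic programming}

\begin{document}

\begin{abstract}
We determine how far pathwise uniqueness can be removed from problems of classical and singular control with discretionary stopping posed, as in De Angelis and Milazzo (arXiv:2111.09608), on the filtration of the driving Brownian motion. The data are bounded and uniformly continuous, the costs are non-negative and depend only on time, the singular control acts in all directions and there is no exit set. Let $m$ be a concave modulus. The infinite-fuel value equals the value over arbitrary filtrations for every, possibly degenerate, diffusion coefficient with modulus $m$ if and only if $\int_0^1m^{-2}=\infty$ in dimension one, or $\liminf_{r\downarrow0}m(r)^2/r=0$ in higher dimensions. With finite fuel, this condition gives equality outside countably many fuel levels.

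When the condition fails, there is a uniformly elliptic coefficient for which no control of bounded variation yields a strong solution, even for a short random time. In dimension two or more, a $1/2$-H\"older field of rotations has this property. We also give a problem with a Borel running gain that meets all the assumptions of De Angelis and Milazzo and whose two values differ.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns an agent who chooses a stopping time $\tau$, a classical control $\alpha$ and a control $\xi$ of bounded variation, acting on the $d$-dimensional dynamics
\begin{equation}\label{eq:intro}
\ud X_s=\mu(s,X_s,\alpha_s)\ud s+\sigma(s,X_s,\alpha_s)\ud W_s+\ud\xi_s .
\end{equation}
De Angelis and Milazzo \cite{DM} prove the dynamic programming principle (DPP) for such problems, with finite or infinite fuel. Their controls and states are adapted to the filtration of $W$. In place of explicit conditions on $\mu$ and $\sigma$, they assume that \eqref{eq:intro} has a unique adapted solution for every control \cite[Assumption 3.4]{DM}. A key step in their proof shows that the value is the same on all probability systems of this kind \cite[Propositions 5.7 and 5.8]{DM}. The earlier theory of Haussmann and Suo \cite{HS} allows arbitrary filtrations and needs no uniqueness.

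We ask how rough $\sigma$ may be before the filtration of $W$ gives a smaller value than arbitrary filtrations do. For the problems of Section \ref{sec:problem} (bounded uniformly continuous data, non-negative time-dependent costs, control in all directions, no exit set) the answer is exact. In terms of a concave modulus of continuity $m$ for $\sigma$, the necessary and sufficient condition is
\begin{equation}\label{eq:C}
\int_0^1\frac{\ud r}{m(r)^2}=\infty\quad\text{if $d=1$},\qquad\qquad
\liminf_{r\downarrow0}\frac{m(r)^2}{r}=0\quad\text{if $d\ge2$}.
\end{equation}
Under \eqref{eq:C}, an arbitrarily small amount of extra fuel produces strong solutions and recovers the value over arbitrary filtrations. Neither ellipticity nor any form of uniqueness is needed. If \eqref{eq:C} fails, there is a uniformly elliptic coefficient with modulus $m$ for which no amount of fuel produces a strong solution, however it is spent.

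Equality of values over different filtrations is classical under uniqueness or Lipschitz assumptions; see El Karoui, Nguyen and Jeanblanc \cite{ENJ} and El Karoui and Tan \cite{ET}. For $d=1$, \eqref{eq:C} is the condition of Yamada and Watanabe \cite{YW}, although our drift is only uniformly continuous. For $d\ge2$, no H\"older exponent below one guarantees pathwise uniqueness, whereas \eqref{eq:C} allows every exponent above $1/2$. Kulik and Scheutzow \cite{KS} observed that above this exponent a small linear feedback makes a regularised equation follow a given weak solution. They used it to prove uniqueness in law for non-degenerate delay equations. We borrow their feedback and apply it at infinitely many scales, with summable cost, to construct strong solutions.

In the negative direction, the closest result is due to Barlow \cite{B}. He found positive scalar coefficients, H\"older continuous of any given order below $1/2$, for which the uncontrolled equation has no strong solution. Wang and Zhang \cite[Example 5.5]{WZ} use an equation of this type to obtain a control problem without a strong optimiser. Cox and Robinson \cite{CR} study a planar equation without a strong solution, for which the associated strong and weak values nevertheless agree. Hess-Childs and Rowan \cite{HR} give sharp examples with additive noise and distributional drift. Each of these results excludes strong solutions of a given equation. Here we must exclude them for all adapted perturbations of bounded variation at once, including jumps and local times, and we know of no earlier result of that kind. Our proof uses the correlated copies of Tsirelson \cite{T}. Its scalar case is related to the local time method of Le Gall \cite{LG}, and the separation of nearby trajectories that it exploits is familiar from the rough flows of Le Jan and Raimond \cite{LR}.

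Sections \ref{sec:notation} and \ref{sec:problem} contain the notation and the control problem, and Section \ref{sec:results} states the results. Sufficiency of \eqref{eq:C} is proved in Section \ref{sec:suff} and necessity in Section \ref{sec:nec}.

\section{Notation and terminology}\label{sec:notation}

\begin{itemize}
\item[\bf(a)] $M_{d,d'}$ denotes the real $d\times d'$ matrices. We write $|\cdot|$ for the Euclidean and Frobenius norms and for Lebesgue measure, and $\|\cdot\|$ for the operator norm.\smallskip
\item[\bf(b)] For a left-continuous $\bR^d$-valued path $\xi$ of bounded variation, $\xi=\xi^+-\xi^-$ is the coordinatewise Jordan decomposition. The sum of the variations of the coordinates on $[u,u']$ is $V_{[u,u']}(\xi)$. It counts the jumps at times in $[u,u')$. On the whole time interval we write $V(\xi)$.\smallskip
\item[\bf(c)] A \emph{generalised system} on $[t,T]$ is a filtered probability space $(\Omega,\cG,\{\cG_s\},\bP)$ satisfying the usual conditions, with a $d'$-dimensional $\{\cG_s\}$-Brownian motion $W$ such that $W_t=0$. It is a \emph{reference system}, as in \cite{DM}, if $\{\cG_s\}$ is the augmented filtration of $W$.\smallskip
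\item[\bf(d)] A \emph{modulus} is a continuous, concave, non-decreasing function $m:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It satisfies
\begin{equation}\label{eq:concave}
m(u+r)\le m(r)(1+u/r),\qquad u\ge0,\ r>0.
\end{equation}
Every bounded uniformly continuous function admits a modulus.\smallskip
\item[\bf(e)] $o_\bP(1)$ denotes random variables tending to zero in probability as $n\to\infty$.
\end{itemize}

\section{Problem formulation}\label{sec:problem}

\begin{assumption}[{\bf Data}]\label{ass:data}
The set $\cK\subset\bR^l$ is compact. The functions $\mu,\sigma,f$ on $[0,T]\times\bR^d\times\cK$, with values in $\bR^d$, $M_{d,d'}$ and $\bR$, and the function $g:[0,T]\times\bR^d\to\bR$ are bounded and uniformly continuous. The costs $c_\pm:[0,T]\to[0,\infty)^d$ are continuous. For a modulus $m$ and all $s,x,y,a$,
\[
|\sigma(s,x,a)-\sigma(s,y,a)|\le m(|x-y|).
\]
\end{assumption}

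Since \eqref{eq:intro} may have many solutions or none, we include the solution in the control. We require it to exist only until the agent stops. Thus a \emph{control} from $(t,x)$ on a generalised system is a quadruple $\pi=(\tau,\alpha,\xi,X)$ such that:
\begin{itemize}
\item[(i)] $\tau\in[t,T]$ is a stopping time and $\alpha$ is progressively measurable with values in $\cK$;
\item[(ii)] $\xi$ is $\bR^d$-valued, adapted, left-continuous and of bounded variation, with $\xi_t=0$ and $\xi_s=\xi_{s\wedge\tau}$;
\item[(iii)] $X$ is adapted and left-continuous, and for $s\in[t,T]$
\begin{equation}\label{eq:state}
X_s=x+\int_t^{s\wedge\tau}\mu(u,X_u,\alpha_u)\ud u+\int_t^{s\wedge\tau}\sigma(u,X_u,\alpha_u)\ud W_u+\xi_s .
\end{equation}
\end{itemize}
The gain accumulated before time $u$ and the objective function are
\[
\Gamma_u(\pi):=\int_t^{u\wedge\tau}f(s,X_s,\alpha_s)\ud s-\int_{[t,u)}\big(\langle c_+(s),\ud\xi^+_s\rangle+\langle c_-(s),\ud\xi^-_s\rangle\big)
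\]
and
\[
J(\pi):=\bE\big[\Gamma_T(\pi)+g(\tau,X_\tau)\big].
\]

We call $\pi$ \emph{admissible with fuel} $k\in[0,\infty)$ if $V(\xi)\le k$ a.s., and with fuel $k=\infty$ if $\bE[V(\xi)]<\infty$. Let $v(t,x,k)$ be the supremum of $J$ over such controls on a reference system. All these controls are functionals of $W$, so the choice of reference system is immaterial. Let $\bar v(t,x,k)$ be the supremum over such controls on all generalised systems. Immediate stopping is always allowed, so $g\le v\le\bar v$.

If $\mu$ and $\sigma$ are Lipschitz in $x$, then $v$ is the value function of \cite{DM} for the following choices in their notation: $\mathcal O$ is the whole state space, $g_1=g_2=g$, and either $k=\bar z-z$ or, with infinite fuel, $p=1$. The weak formulation of \cite{DM} ranges over reference systems only. It therefore corresponds to $v$ and not to $\bar v$.

\section{Main results}\label{sec:results}

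\begin{theorem}[{\bf Sufficiency}]\label{thm:suff}
Let Assumption \ref{ass:data} hold with a modulus that satisfies \eqref{eq:C}, and fix $(t,x)$.
\begin{itemize}
\item[(i)] On a reference system, let $\tau=T$ and let $\alpha,\xi$ be as in Section \ref{sec:problem}. For every $\eps>0$ there is an adapted, absolutely continuous $\zeta$ with $\bE[V(\zeta)]\le\eps$ such that \eqref{eq:state}, with $\xi+\zeta$ in place of $\xi$, has an adapted solution.
\item[(ii)] For $0\le k<k'<\infty$,
\[
v(t,x,k)\le\bar v(t,x,k)\le v(t,x,k').
\]
Moreover, $v(t,x,k)=\bar v(t,x,k)$ for $k=\infty$ and for all but countably many finite $k$.
\end{itemize}
\end{theorem}

The same construction carries the infinite-fuel DPP at deterministic times \cite[Theorem 4.1]{DM} over to these coefficients.

\begin{corollary}\label{cor:dpp}
Under the hypotheses of Theorem \ref{thm:suff}, for $u\in[t,T]$,
\begin{equation}\label{eq:dpp}
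v(t,x,\infty)=\sup_\pi\bE\big[\Gamma_u(\pi)+g(\tau,X_\tau)\ind_{\{\tau<u\}}+v(u,X_u,\infty)\ind_{\{\tau\ge u\}}\big],
\end{equation}
where $\pi$ ranges over the controls on a reference system with $\bE[V(\xi)]<\infty$.
\end{corollary}

For the converse we show that the state equation can fail at almost every time, whatever the control.

\begin{theorem}[{\bf Necessity}]\label{thm:nec}
Let $d'=d$ and let $m$ be a modulus that violates \eqref{eq:C}. There is a function $\Sigma:\bR^d\to M_{d,d}$ with the following properties.
\begin{itemize}
\item[(i)] $|\Sigma(x)-\Sigma(y)|\le m(|x-y|)$ for all $x,y$. If $d=1$ then $\frac12\le\Sigma\le\frac32$. If $d\ge2$ then every $\Sigma(x)$ is a rotation.
\item[(ii)] On a reference system, let $H$ be progressively measurable with $\int_t^T|H_s|^2\ud s<\infty$ a.s. Let $\xi$ be adapted, left-continuous and a.s.\ of bounded variation, and set
\[
X_s=x+\int_t^sH_u\ud W_u+\xi_s .
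\]
Then $H_s\ne\Sigma(X_s)$, $\ud s\times\bP$-a.e.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:gap}
In both problems below, $v(t,x,k)=0$ and $\bar v(t,x,k)=T-t$ for all $(t,x)$ and all $k\in[0,\infty]$.
\begin{itemize}
\item[(a)] Let $m$ violate \eqref{eq:C}, and take $\mu=0$, $\sigma=\Sigma$, $f=1$, $g=0$ and any continuous costs $c_\pm\ge0$. Assumption \ref{ass:data} holds with this $m$, and every control on a reference system has $\tau=t$ a.s.
\item[(b)] Let $d=1$ and let $\Sigma$ correspond to $m(r)=r^{1/3}$. Take $\cK=[\frac12,\frac32]$ and
\[
\mu=0,\qquad\sigma(s,x,a)=a,\qquad f(s,x,a)=\ind_{\{a=\Sigma(x)\}},\qquad g=c_\pm=0 .
\]
The gain $f$ is discontinuous, but all the assumptions of \cite{DM} (numbered 3.4 and 3.6--3.9 there) hold, with finite and with infinite fuel.
\end{itemize}
\end{corollary}

By part (a), condition \eqref{eq:C} in Theorem \ref{thm:suff} cannot be weakened in any dimension. By part (b), Propositions 5.7 and 5.8 of \cite{DM} do not extend to generalised systems under the hypotheses of that paper.

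\begin{remark}
The DPP alone does not detect the loss of value, because $v=0$ satisfies it in both examples. In example (b) the infinite-fuel Hamilton--Jacobi--Bellman equation is
\[
\max\Big\{\partial_tU+\sup_{a\in\cK}\big(\tfrac12a^2\partial_{xx}U+f\big),\ |\partial_xU|,\ -U\Big\}=0 .
\]
It is solved by $U=\bar v$, while for $U=v$ the left-hand side equals $1$. Hence the hypotheses of \cite{DM} do not imply this equation, even when the dynamics are uniformly elliptic and the value function is smooth.
\end{remark}

\section{Strong solutions at a small cost in fuel}\label{sec:suff}

Assumption \ref{ass:data} and condition \eqref{eq:C} are in force throughout this section. The latter enters only through the next lemma, whose scalar case is the construction of \cite{YW}.

\begin{lemma}\label{lem:test}
For every $\eta>0$ there are arbitrarily small $r>0$ with the following property. There exist $\gamma\in(0,r]$ and a non-negative $\phi\in C^2(\bR^d)$ with $\phi(0)=0$ such that, for all $y\in\bR^d$,
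\[
|\nabla\phi(y)|\le1,\qquad\langle\nabla\phi(y),y\rangle\ge|y|-r,\qquad\|D^2\phi(y)\|\,m(|y|+\gamma)^2\le\eta\,(1+|y|/r).
\]
\end{lemma}

\begin{proof}
If $d\ge2$, take any $r$ with $m(r)^2\le\eta r/2$, and set $\gamma=r$ and $\phi(y)=(|y|^2+r^2)^{1/2}-r$. Convexity gives $\langle\nabla\phi(y),y\rangle\ge\phi(y)\ge|y|-r$. The last inequality in the statement follows from $\|D^2\phi(y)\|\le2/(|y|+r)$ and \eqref{eq:concave}.

If $d=1$, take any $r$ and choose $\gamma\in(0,r)$ with $\int_\gamma^rm^{-2}>4/\eta$. There is a continuous probability density $\psi\le\eta/(4m^2)$ supported in $[\gamma,r]$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(y)=\psi(|y|)$. Then $y\phi'(y)\ge0$ everywhere and $y\phi'(y)=|y|$ for $|y|\ge r$. Wherever $\phi''(y)\ne0$ we have $m(|y|+\gamma)\le2m(|y|)$, which gives the last inequality.
\end{proof}

Fix a smooth probability density $\varrho$ supported in the unit ball of $\bR^d$. For $\delta\ge0$ set
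\[
\sigma_\delta(s,x,a):=\int\sigma(s,x-\delta z,a)\varrho(z)\ud z,
\]
and define $\mu_\delta$ in the same way. For $\delta>0$ these coefficients are Lipschitz in $x$, uniformly in $(s,a)$. A \emph{$\delta$-control} is a control for the coefficients $(\mu_\delta,\sigma_\delta)$, so $0$-controls are the controls of Section \ref{sec:problem}. For two quadruples on the same system with the same $(\tau,\alpha)$, let
\[
\dist(\pi,\pi'):=\bE\Big[V(\xi-\xi')+\sup_{t\le s\le T}|X_s-X'_s|\Big].
\]

\begin{proposition}\label{prop:track}
For every $\eps>0$ there is $\delta_\eps>0$, depending only on $\eps$ and the data, with the following property. Let $\delta,\delta'\in[0,\delta_\eps]$ and let $\pi$ be a $\delta$-control on a generalised system. Then there is a $\delta'$-control $\pi'$ on that system, with the same $(t,x,\tau,\alpha)$, such that $\xi'-\xi$ is absolutely continuous and $\dist(\pi,\pi')\le\eps$.
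\end{proposition}

\begin{proof}
\textit{Step 1.} (\textit{the case $\delta'>0$}). Let $m_\mu$ be a modulus for $\mu$. Given $\eta>0$, take $r,\gamma,\phi$ from Lemma \ref{lem:test}, with $r$ so small that $m(r)\vee m_\mu(r)\le\eta$. Let $\delta,\delta'\le\gamma$ and $\lambda:=4\eta/r$. Consider the equation
\[
Y_s=\int_t^{s\wedge\tau}\big(b_u(Y_u)-\lambda Y_u\big)\ud u+\int_t^{s\wedge\tau}G_u(Y_u)\ud W_u,
\]
where
\begin{align*}
b_u(y)&:=\mu_{\delta'}(u,X_u+y,\alpha_u)-\mu_\delta(u,X_u,\alpha_u),\\
G_u(y)&:=\sigma_{\delta'}(u,X_u+y,\alpha_u)-\sigma_\delta(u,X_u,\alpha_u).
\end{align*}
The random coefficients $b$ and $G$ are bounded and Lipschitz in $y$. Hence there is a continuous, adapted, square-integrable solution $Y$. The processes
\[
X':=X+Y,\qquad\xi'_s:=\xi_s-\lambda\int_t^{s\wedge\tau}Y_u\ud u
\]
define a $\delta'$-control $\pi'$.

Since $|\delta-\delta'|\le\gamma\le r$, inequality \eqref{eq:concave} gives
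\begin{equation}\label{eq:bG}
|G_u(y)|\le m(|y|+\gamma)\le\eta(1+|y|/r),\qquad|b_u(y)|\le\eta(1+|y|/r).
\end{equation}
We apply It\^o's formula to $\phi(Y)$. The stochastic integral has a bounded integrand, so Lemma \ref{lem:test} yields
\[
0\le\bE[\phi(Y_T)]\le\bE\int_t^\tau\Big(-\lambda(|Y_u|-r)+2\eta\big(1+|Y_u|/r\big)\Big)\ud u
=2\eta\,\bE\int_t^\tau\big(3-|Y_u|/r\big)\ud u .
\]
Thus $\bE\int_t^\tau|Y_u|\ud u\le3rT$. Together with \eqref{eq:bG}, this gives
\[
\bE[V(\xi'-\xi)]\le12\sqrt d\,\eta T,\quad
\bE\!\int_t^\tau\!|b_u(Y_u)|\ud u\le4\eta T,\quad
\bE\!\int_t^\tau\!|G_u(Y_u)|^2\ud u\le8\eta T\sup|\sigma| .
\]
By Doob's inequality, $\dist(\pi,\pi')\le C(\eta+\sqrt\eta)$, where $C$ depends only on $d$, $T$ and $\sup|\sigma|$. Choose $\eta$ so that this bound is at most $\eps$, and denote the corresponding $\gamma$ by $\gamma(\eps)$.
\medskip

\textit{Step 2.} (\textit{the case $\delta'=0$}). Choose a sequence $\gamma_n\downarrow0$ with $0<\gamma_n\le\gamma(2^{-n}\eps)$ for $n\ge1$, and set $\delta_\eps:=\gamma_1$. Step 1 covers $\delta'\in(0,\delta_\eps]$. For $\delta'=0$, start from $\pi^1:=\pi$ and apply Step 1 repeatedly. This produces $\gamma_{n+1}$-controls $\pi^{n+1}$ with $\dist(\pi^n,\pi^{n+1})\le2^{-n}\eps$.

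The densities of $\xi^n-\xi$ converge in $L^1(\ud s\times\bP)$. Almost surely, $(\xi^n,X^n)$ converges uniformly to an adapted, left-continuous pair $(\xi',X')$. The coefficients $(\mu_{\gamma_n},\sigma_{\gamma_n})$ converge uniformly to $(\mu,\sigma)$, which are bounded and continuous. We may therefore pass to the limit in \eqref{eq:state}. The limit $\pi'=(\tau,\alpha,\xi',X')$ is a $0$-control with the required properties.
\end{proof}

For Lipschitz coefficients the filtration does not matter. The proof is the usual discretisation and derandomisation (compare \cite[Section 4]{ET}). We include it to account for the singular control and the fuel bound.

\begin{lemma}\label{lem:lip}
Let $\delta>0$ and let $\pi$ be a $\delta$-control on a generalised system with $V(\xi)\le k<\infty$. For every $\eps>0$, each reference system carries a $\delta$-control $\pi'$ from the same $(t,x)$ with $V(\xi')\le k$ and $J(\pi')\ge J(\pi)-\eps$.
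\end{lemma}

\begin{proof}
\textit{Step 1.} (\textit{discretisation}). We may assume $t<T$. Let $t_j:=t+j(T-t)/n$, and let $\tau^n$ be the first grid point not smaller than $\tau$. Choose $\cK$-valued processes $\alpha^n\to\alpha$ in $\ud s\times\bP$-measure that are constant and $\cG_{t_j}$-measurable on each $(t_j,t_{j+1}]$. For instance, average $\alpha$ over the preceding interval and apply a Borel nearest-point map onto $\cK$. Set
\[
\xi^n_s:=\sum_{j=1}^{n-1}(\xi_{t_j}-\xi_{t_{j-1}})\ind_{\{t_j<s\wedge\tau\}} .
\]
Then $V(\xi^n)\le k$, and $\xi^n_s\to\xi_s$ for every $s$ by left-continuity. As $c_\pm$ are continuous and non-negative, the cost of $\xi^n$ exceeds that of $\xi$ by at most a deterministic $o(1)$.

Let $\pi^n=(\tau^n,\alpha^n,\xi^n,X^n)$ be the corresponding $\delta$-control. The inequalities of Doob and Gronwall give
\[
\bE\Big[\sup_s\big|(X^n_s-\xi^n_s)-(X_s-\xi_s)\big|^2\Big]\to0 .
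\]
Hence $X^n_s\to X_s$ in probability for every $s$. This includes the terminal states, since $X^n_{\tau^n}=X^n_T$ and $X_\tau=X_T$. We can thus fix $n$ with $J(\pi^n)\ge J(\pi)-\eps$.
\medskip

\textit{Step 2.} (\textit{derandomisation}). The triple $(\tau^n,\alpha^n,\xi^n)$ is encoded by the $\cG_{t_j}$-measurable variables
\[
Z_j:=\big(\ind_{\{\tau>t_j\}},\alpha^n_{t_{j+1}},\xi^n_{t_{j+1}}\big),\qquad0\le j<n .
\]
The vector $Z$ lies in the Borel set $\mathcal Z$ of codes of step controls with fuel at most $k$. For such controls, the Euler scheme converges in $L^2$ at a rate that depends neither on the control nor on the system. It therefore converges a.s.\ along a fixed sequence of meshes. Consequently there is a bounded Borel function $\Phi$ such that the payoff equals $\Phi(W,Z)$ for every adapted $\mathcal Z$-valued code on every system.

The increments of $W$ after $t_j$ are independent of $\cG_{t_j}$. So the conditional law of $Z_j$ given $(W,Z_0,\dots,Z_{j-1})$ depends on $W$ only through $W_{\cdot\wedge t_j}$. Write this kernel as the law of $F_j(W_{\cdot\wedge t_j},Z_0,\dots,Z_{j-1},U)$, with $F_j$ Borel and $U$ uniform on $[0,1]$ \cite[Lemma 3.22]{K}. On the reference system define recursively
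\[
Z^u_j:=F_j(W_{\cdot\wedge t_j},Z^u_0,\dots,Z^u_{j-1},u_j),\qquad u\in[0,1]^n .
\]
By induction on $j$, the law of $(W,Z^u)$ averaged over $u$ is the law of $(W,Z)$. By Fubini's theorem, there is $u$ such that $Z^u\in\mathcal Z$ a.s.\ and $\bE[\Phi(W,Z^u)]\ge J(\pi^n)$. This $Z^u$ encodes $\pi'$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:suff}}]
For (i), solve the Lipschitz equation with $\delta=\delta_\eps$ and apply Proposition \ref{prop:track} with $\delta'=0$.

For (ii), we first explain how to restore an almost sure fuel bound. Suppose that $\dist(\pi,\pi')\le\eps$ and $V(\xi)\le k_1<k_2$. Let $\pi''$ be $\pi'$ stopped at
\[
\tau\wedge\inf\{s:V_{[t,s]}(\xi')>k_2\}.
\]
By left-continuity $V(\xi'')\le k_2$. Also $\pi''=\pi'$ outside an event of probability at most $\eps/(k_2-k_1)$. The payoffs of $\pi$ and $\pi''$ are bounded, $f$ and $g$ are uniformly continuous, and the cost is Lipschitz for the norm $V$. Therefore $J(\pi'')\ge J(\pi)-\chi(\eps)$, where $\chi$ depends only on $k_1$, $k_2$ and the data, and $\chi(0+)=0$.

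Now let $\pi$ be a control with fuel $k$ on a generalised system, and let $k''=(k+k')/2$. We modify $\pi$ three times.
\begin{itemize}
\item[(1)] Proposition \ref{prop:track}, followed by stopping, gives a $\delta_\eps$-control with fuel $k''$.
\item[(2)] Lemma \ref{lem:lip} gives a $\delta_\eps$-control with fuel $k''$ on the reference system.
\item[(3)] Proposition \ref{prop:track} on the reference system, followed by stopping, gives a $0$-control with fuel $k'$.
\end{itemize}
The total loss in $J$ tends to zero with $\eps$. This proves $\bar v(t,x,k)\le v(t,x,k')$. The two values thus agree at every point of right-continuity of the monotone function $v(t,x,\cdot)$.

Finally, stopping an arbitrary control when its fuel exceeds $k$ does not increase the cost. It changes the other terms of $J$ by at most a constant times $\bP(V(\xi)>k)$. Hence $\bar v(t,x,\infty)=\sup_{k<\infty}\bar v(t,x,k)\le v(t,x,\infty)$.
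\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:dpp}}]
Let $v_\delta$ be the infinite-fuel value over $\delta$-controls on reference systems. It is bounded. For $\delta>0$ we check the hypotheses of \cite[Theorem 4.1]{DM}, with $p=1$. Unique solvability and integrability (Assumptions 3.4 and 3.6 there) are immediate. The cost does not depend on the state, so Gronwall's inequality shows that $J$ is uniformly continuous in $x$, uniformly in $(\tau,\alpha,\xi)$ and in the system. This is Assumption 3.7, and it makes $v_\delta(u,\cdot)$ uniformly continuous.

For Borel measurability (Assumption 3.8), rescale $[t,T]$ onto $[0,1]$. The triples $(\tau,\alpha,\xi)$ then form a set independent of $t$, and the expected payoff of each is continuous in $(t,x)\in[0,T)\times\bR^d$. Thus $v_\delta$ is lower semicontinuous there, while $v_\delta(T,\cdot)=g(T,\cdot)$. It follows that \eqref{eq:dpp} holds for $v_\delta$ and $\delta$-controls.

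Proposition \ref{prop:track}, used from $\delta$ to $0$ and from $0$ to $\delta$, shows that $v_\delta\to v(\cdot,\cdot,\infty)$ uniformly as $\delta\downarrow0$. In particular $v(u,\cdot,\infty)$ is uniformly continuous. Since the proposition leaves $\tau$ unchanged, it also gives convergence of the right-hand sides of \eqref{eq:dpp}.
\end{proof}

\section{A coefficient that admits no strong control}\label{sec:nec}

In this section $m$ is a modulus that violates \eqref{eq:C}. We first replace it by a more regular function.

\begin{lemma}\label{lem:gauge}
There is a continuous $h:(0,\infty)\to(0,\infty)$ such that $h/m$ is bounded on $(0,1]$, $r^{-1/4}h(r)$ is non-decreasing and $r^{-3/4}h(r)$ is non-increasing. If $d=1$ we can also have $\int_0^1h^{-2}<\infty$. If $d\ge2$ we can take $h(r)=\sqrt r$.
\end{lemma}

\begin{proof}
The case $d\ge2$ is immediate. For $d=1$ set
\[
q(r):=\int_0^1\min\Big\{\frac ru,\frac ur\Big\}^{1/2}\frac{\ud u}{m(u)^2},\qquad h(r):=\Big(\frac r{q(r)}\Big)^{1/2}.
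\]
The function $r^{1/2}q(r)$ is non-decreasing and $r^{-1/2}q(r)$ is non-increasing, which gives the two monotonicity properties. Fubini's theorem gives $\int_0^\infty h^{-2}=4\int_0^1m^{-2}<\infty$. For $r\le1$, integrating over $u\le r$ only, we find $q(r)\ge\frac23r/m(r)^2$. Hence $h^2\le\frac32m^2$ on $(0,1]$.
\end{proof}

Let $\bar d:=d\wedge2$ and define the bounded functions
\[
w(z):=\sum_{j\ge0}h(2^{-j})\cos(2^jz),\qquad\theta(x):=\sum_{i=1}^{\bar d}w(x^i).
\]
For $r=|z-z'|>0$, Lemma \ref{lem:gauge} gives
\begin{equation}\label{eq:w}
|w(z)-w(z')|\le h(r)\Big(\sum_{2^jr<1}(2^jr)^{1/4}+2\sum_{2^jr\ge1}(2^jr)^{-1/4}\Big)\le Ch(r).
\end{equation}
Fix $\kappa>0$ with $\kappa\sup|w|\le\frac12$. If $d=1$, let $\Sigma:=1+\kappa\theta$. If $d\ge2$, let $\Sigma(x)$ rotate the first two coordinates by the angle $\kappa\theta(x)$ and fix the others. In both cases
\begin{equation}\label{eq:bilip}
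\kappa|\theta(x)-\theta(x')|\le|\Sigma(x)-\Sigma(x')|\le\sqrt2\,\kappa|\theta(x)-\theta(x')| .
\end{equation}
Take $\kappa$ small enough for Theorem \ref{thm:nec}(i) to hold. This is possible by \eqref{eq:w} at distances up to one, and by the boundedness of $w$ at larger distances.

To prove Theorem \ref{thm:nec}(ii), it is enough to consider the first $\bar d$ coordinates of $X$ and $\xi$, and the first $\bar d$ rows of $H$ and $\Sigma$. From now on we discard the others, so that $\Sigma:\bR^{\bar d}\to M_{\bar d,d}$. For $x,y\in\bR^{\bar d}$ let
\[
R(x,y):=\frac{|\Sigma(x)-\Sigma(x-y)|}{h(|y|)}\quad\text{if $y\ne0$},\qquad R(x,0):=0 .
\]
By \eqref{eq:w}, $R$ is bounded. The next lemma shows that it cannot be small throughout a ball whose radius is a large multiple of $|y|$. The proof is the standard Fourier argument for lacunary series.

\begin{lemma}\label{lem:rough}
There are constants $c_0,\eps_0,K>0$ with the following property. For every $x$ and every $y$ with $0<|y|\le1$, there is $e\in\bR^{\bar d}$ with $|e|\le K$ such that
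\[
R(x',y')\ge c_0\quad\text{whenever}\quad\big|x'-x-|y|e\big|\le\eps_0|y|\ \text{ and }\ |y'-y|\le\eps_0|y| .
\]
\end{lemma}

\begin{proof}
By symmetry we may assume $|y^1|\ge|y|/2$. Choose $j\ge0$ with $1\le2^j|y^1|<2$, so that $|y|/4\le2^{-j}\le|y|$. With $e_1$ the first basis vector, set
\[
F(z):=\theta(x+2^{-j}ze_1)-\theta(x+2^{-j}ze_1-y),\qquad z\in\bR .
\]
This is an absolutely convergent trigonometric series whose frequencies are $0$ and $\pm2^{i-j}$, $i\ge0$. Let $\psi$ be a fixed Schwartz function whose Fourier transform equals $1$ at $1$ and vanishes outside $(\frac12,2)$. Integration against $\psi$ isolates one frequency, and
\[
\Big|\int F(z)\psi(z)\ud z\Big|=h(2^{-j})\,|\sin(2^{j-1}y^1)|\ge c_1h(|y|),\qquad c_1:=4^{-3/4}\sin\tfrac12 .
\]
By \eqref{eq:w}, $|F|\le2Ch(|y|)$. Choose $K$ with $2C\int_{|z|>K}|\psi|\le c_1/2$. Then some $z\in[-K,K]$ satisfies $|F(z)|\ge c_2h(|y|)$, where $c_2:=c_1/(2\int|\psi|)$. Put $e:=2^{-j}ze_1/|y|$.

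Let $\eps_0\le\frac12$ and let $(x',y')$ be as in the statement. By \eqref{eq:w}, $\theta(x')-\theta(x'-y')$ differs from $F(z)$ by at most $4Ch(2\eps_0|y|)\le4C(2\eps_0)^{1/4}h(|y|)$. For small $\eps_0$ this is at most $c_2h(|y|)/2$. Since $y'\ne0$ and $h(|y'|)\le2h(|y|)$, the claim follows from \eqref{eq:bilip} with $c_0=\kappa c_2/4$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:nec}}]
It remains to prove (ii). We take $t=0$, and after time $T$ we set $H=0$ and keep $\xi$ constant. Suppose that the random set
\[
S:=\{s\in[0,T]:H_s=\Sigma(X_s)\}
\]
has $\bE[|S|]>0$. We compare $X$ with copies driven by nearly the same noise. The finiteness of $V(\xi)$ will force $R$ to be small along these pairs, and this will contradict Lemma \ref{lem:rough}.
\medskip

\textit{Step 1.} (\textit{correlated copies}). Up to null sets, $H$, $\xi$ and $X$ are Borel non-anticipating functionals of $W$ \cite[Lemmas 5.1--5.3]{DM}. We may thus work on a space with two independent Brownian motions $W,\tilde W$ on $[0,\infty)$ and their augmented filtration $\{\cG_s\}$. Take $\rho_n\in[\frac12,1)$ with $\rho_n\to1$, and set
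\[
W^n:=\rho_nW+\sqrt{1-\rho_n^2}\,\tilde W .
\]
Let $H^n,\xi^n,X^n,S^n$ be the same functionals evaluated at $W^n$.

If $F$ is a Borel map from path space to a separable metric space, then
\begin{equation}\label{eq:lusin}
F(W^n)\to F(W)\quad\text{in probability}.
\end{equation}
Indeed, by Lusin's theorem $F$ is uniformly continuous on a compact set of Wiener measure close to one. Both $W^n$ and $W$ lie in that set with high probability, and $W^n\to W$.

The difference $Y^n:=X-X^n$ equals $M^n+\xi-\xi^n$. Here $M^n$ is a continuous local martingale whose covariation has density
\begin{equation}\label{eq:a}
a^n=\rho_n(H-H^n)(H-H^n)^\top+(1-\rho_n)\big(HH^\top+H^n(H^n)^\top\big).
\end{equation}
Applying \eqref{eq:lusin} to $H\in L^2[0,T]$, to $\ind_S\in L^1[0,T]$ and to $X_s$, we obtain
\begin{equation}\label{eq:small}
\int_0^T\tr a^n_s\,\ud s=o_\bP(1),\qquad|S\setminus S^n|=o_\bP(1),\qquad Y^n_s=o_\bP(1)\ \text{ for each $s$}.
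\end{equation}
In particular $Y^n\to0$ in $\ud s\times\bP$-measure on $[0,T]$.

On $S$ we have $a^n\ge\frac14(1-\rho_n)I$. The occupation times formula \cite[Section IV.7]{P}, applied to the first coordinate of $Y^n$, shows that
\begin{equation}\label{eq:nonzero}
Y^n_s\ne0\quad\text{for a.e.\ $s\in S$, almost surely.}
\end{equation}
We can therefore choose constants $\eta_n\downarrow0$ for which the sets
\[
E_n:=\{s\in S\cap S^n:|Y^n_s|\ge\eta_n\}
\]
satisfy $|S\setminus E_n|=o_\bP(1)$. Set $R^n_s:=\ind_S(s)R(X_s,Y^n_s)$. On $E_n$ we have $H-H^n=\Sigma(X)-\Sigma(X-Y^n)$. A difference of two planar rotations is a multiple of a rotation. So, for either value of $\bar d$, \eqref{eq:a} implies
\begin{equation}\label{eq:lower}
a^n_s\ge\tfrac14\,h(|Y^n_s|)^2(R^n_s)^2\,I,\qquad s\in E_n .
\end{equation}

\textit{Step 2.} (\textit{a consequence of bounded variation}). We claim that
\begin{equation}\label{eq:claim}
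\int_0^T(R^n_s)^2\ud s=o_\bP(1).
\end{equation}
Let $\phi_n\in C^2(\bR^{\bar d})$ be convex, with $|\nabla\phi_n|\le L$ for all $n$. For fixed $0\le u<u'\le T$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\frac12\int_u^{u'}\tr\big(D^2\phi_n(Y^n_s)a^n_s\big)\ud s\le L\,V_{[u,u']}(\xi-\xi^n)+o_\bP(1).
\end{equation}
To see this, note that the continuous part and the jumps of $\xi-\xi^n$ together contribute at most $LV_{[u,u']}(\xi-\xi^n)$. The boundary terms are at most $L(|Y^n_u|+|Y^n_{u'}|)$, and the stochastic integral has quadratic variation at most $L^2\int_0^T\tr a^n$. Both are $o_\bP(1)$ by \eqref{eq:small}. The integrand in \eqref{eq:ito} is non-negative by convexity, so we may restrict the integral to $E_n$.

Suppose first that $d=1$. Fix $b\in(0,\frac12)$ and choose $\phi_n$ with $\phi_n'(0)=0$ and
\[
h(|y|)^{-2}\ind_{\{\eta_n\le|y|\le b\}}\le\phi_n''(y)\le h(|y|)^{-2}\ind_{\{|y|\le2b\}},\qquad y\ne0 .
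\]
We may take $L=L_b:=\int_0^{2b}h^{-2}$. Recall that $R$ is bounded and that $Y^n\to0$ in measure. Then \eqref{eq:lower} and \eqref{eq:ito} give
\[
\frac18\int_0^T(R^n_s)^2\ud s\le L_b\big(V(\xi)+V(\xi^n)\big)+o_\bP(1).
\]
The variables $V(\xi^n)$ have the law of the finite variable $V(\xi)$, and $L_b\to0$ as $b\downarrow0$. This proves \eqref{eq:claim}.

Suppose now that $d\ge2$, so that $\bar d=2$ and $h(r)^2=r$. Take $\phi_n(y)=(|y|^2+\eta_n^2)^{1/2}$ and $L=1$. For $|y|\ge\eta_n$ we have $\Delta\phi_n(y)\ge1/\phi_n(y)\ge1/(2|y|)$. Hence, for each interval $Q=[u,u')$,
\[
\frac1{16}\int_Q(R^n_s)^2\ud s\le V_{[u,u']}(\xi-\xi^n)+o_\bP(1).
\]
Let $\dot\xi$ be the density of the absolutely continuous part of $\xi$, and let $\nu$ be the variation measure of its singular part, jumps included. Both are measurable functionals of $W$. Applying \eqref{eq:lusin} to $\dot\xi\in L^1[0,T]$ and to $\nu(Q)$, we get
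\[
V_{[u,u']}(\xi-\xi^n)\le\sqrt2\int_Q|\dot\xi_s-\dot\xi^n_s|\ud s+\nu(Q)+\nu^n(Q)=2\nu(Q)+o_\bP(1).
\]
We also have $\int_Q(R^n)^2\le|Q|\sup R^2$. Sum over the dyadic subintervals of $[0,T)$ of a fixed generation $j$, and let $Q_j(s)$ be the one containing $s$. This yields
\[
\int_0^T(R^n_s)^2\ud s\le\int_0^T\min\Big\{\sup R^2,\ 32\,\frac{\nu(Q_j(s))}{|Q_j(s)|}\Big\}\ud s+o_\bP(1).
\]
A singular measure has derivative zero Lebesgue-a.e. By bounded convergence, the integral on the right tends to zero a.s.\ as $j\to\infty$. It does not depend on $n$, so \eqref{eq:claim} follows.
\medskip

\textit{Step 3.} (\textit{choice of a time}). Let
\[
D^n_s:=R^n_s+\tr a^n_s,\qquad\hat D^n_s:=\sup_{u>0}\frac1u\int_s^{s+u}D^n_{s'}\ud s' .
\]
By \eqref{eq:small} and \eqref{eq:claim}, we may pass to a subsequence along which $\sum_n\int_0^\infty D^n_s\ud s<\infty$ a.s. The Hardy--Littlewood maximal inequality and the Borel--Cantelli lemma then give $\hat D^n_s\to0$, $\ud s\times\bP$-a.e.

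Now use \eqref{eq:nonzero}, Lebesgue's differentiation theorem and Fubini's theorem. They provide a deterministic $s\in(0,T)$ for which the event $A:=\{s\in S\}\in\cG_s$ has positive probability and the following hold:
\begin{itemize}
\item[(1)] a.s.\ on $A$, $\hat D^n_s\to0$ and $Y^n_s\ne0$ for every $n$;
\item[(2)] a.s.\ on $A$, $\frac1u\int_s^{s+u}\big(|H_{s'}-H_s|^2+\ind_{\{s'\notin S\}}\big)\ud s'\to0$ as $u\downarrow0$;
\item[(3)] a.s., $\Lambda:=\sup_{u>0}V_{[s,s+u]}(\xi)/u<\infty$.
\end{itemize}
The corresponding variables $\Lambda^n$ for $\xi^n$ have the law of $\Lambda$, so they are tight.
\medskip

\textit{Step 4.} (\textit{rescaling}). We work under $\bP(\,\cdot\,|A)$. The variables $r_n:=|Y^n_s|$ are positive and $\cG_s$-measurable, and they tend to zero in probability. The process $B^n_u:=(W_{s+r_n^2u}-W_s)/r_n$ is a Brownian motion independent of $\cG_s$. Uniformly in $u\in[0,1]$,
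\begin{equation}\label{eq:blow}
\frac{X_{s+r_n^2u}-X_s}{r_n}-\Sigma(X_s)B^n_u=o_\bP(1),\qquad\frac{Y^n_{s+r_n^2u}-Y^n_s}{r_n}=o_\bP(1).
\end{equation}
Indeed, $H_s=\Sigma(X_s)$ on $A$. The local martingale parts of these two processes thus have total quadratic variations at most $r_n^{-2}\int_s^{s+r_n^2}|H_{s'}-H_s|^2\ud s'$ and $\hat D^n_s$. These tend to zero in probability by (2) and (1). The parts of bounded variation are at most $r_n(\Lambda+\Lambda^n)=o_\bP(1)$.

The process $\Sigma(X_s)B^n$ is a standard Brownian motion in $\bR^{\bar d}$ multiplied by a factor in $[\frac12,\frac32]$. Wiener measure has full support. Hence, for some $\iota>0$, the following event has probability at least $\iota$: during $[0,1]$, the standard Brownian motion spends time at least $\iota$ in every ball of radius $\eps_0/3$ whose centre has norm at most $2K$. On this event, $\Sigma(X_s)B^n$ spends time at least $\iota$ within distance $\eps_0/2$ of every $e$ with $|e|\le K$.

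With probability tending to one, three further things hold: $r_n\le1$; both errors in \eqref{eq:blow} are at most $\eps_0/2$; and, by (2), the complement of $S$ fills at most a fraction $\iota/2$ of $[s,s+r_n^2]$. When all these events occur, apply Lemma \ref{lem:rough} with $(x,y)=(X_s,Y^n_s)$. It shows that $R^n\ge c_0$ on at least a fraction $\iota/2$ of $[s,s+r_n^2]$. Therefore
\[
\liminf_{n\to\infty}\bP\big(\hat D^n_s\ge c_0\iota/2\,\big|\,A\big)\ge\iota ,
\]
which contradicts (1). Thus $|S|=0$ almost surely.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:gap}}]
In both problems $J\le T-t$. Since $\Sigma$ is bounded and continuous, the equation $\ud X=\Sigma(X)\ud W$ has a weak solution from $(t,x)$. Take $\tau=T$ and $\xi=0$, and in (b) take $\alpha=\Sigma(X)$. This gives $\bar v=T-t$ for every fuel level.

In (a), a control on a reference system has the form in Theorem \ref{thm:nec}(ii) with $H_s=\ind_{\{s\le\tau\}}\Sigma(X_s)$. Hence $\tau=t$ a.s., and $v=0$.

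In (b), Theorem \ref{thm:nec}(ii) with $H_s=\ind_{\{s\le\tau\}}\alpha_s$ shows that $\int_t^\tau f(s,X_s,\alpha_s)\ud s=0$ a.s. This holds for every control on every reference system and from every initial point. Thus $J$ vanishes on all such controls, $v=0$, and the processes $N$ and $M$ of \cite[Section 3]{DM} are zero. Assumptions 3.6--3.9 of \cite{DM} ask for a lower bound on $g$ and for integrability, continuity, measurability and convergence properties of $N$, $J$, $v$ and $M$, so they all hold. Assumption 3.4 holds because the state is given explicitly by $X=x+\int\alpha\,\ud W+\xi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{B} M.~T. Barlow. One dimensional stochastic differential equations with no strong solution. \emph{J. London Math. Soc. (2)}, 26:335--347, 1982.

\bibitem{CR} A.~M.~G. Cox and B.~A. Robinson. SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519.

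\bibitem{DM} T.~De Angelis and A.~Milazzo. Dynamic programming principle for classical and singular stochastic control with discretionary stopping. arXiv:2111.09608.

\bibitem{ENJ} N.~El Karoui, D.~H. Nguyen and M.~Jeanblanc-Picqu\'e. Compactification methods in the control of degenerate diffusions: existence of an optimal control. \emph{Stochastics}, 20:169--219, 1987.

\bibitem{ET} N.~El Karoui and X.~Tan. Capacities, measurable selection and dynamic programming. Part II: application in stochastic control problems. arXiv:1310.3364.

\bibitem{HS} U.~G. Haussmann and W.~Suo. Singular optimal stochastic controls. I: Existence; II: Dynamic programming. \emph{SIAM J. Control Optim.}, 33:916--936 and 937--959, 1995.

\bibitem{HR} E.~Hess-Childs and K.~Rowan. Sharp pathwise nonuniqueness for additive SDEs. arXiv:2604.23883.

\bibitem{K} O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.

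\bibitem{KS} A.~Kulik and M.~Scheutzow. Well-posedness, stability, and sensitivities for stochastic delay equations: a generalized coupling approach. arXiv:1808.06050.

\bibitem{LG} J.-F. Le Gall. Applications du temps local aux \'equations diff\'erentielles stochastiques unidimensionnelles. In \emph{S\'eminaire de Probabilit\'es XVII}, Lecture Notes in Math.\ 986, pages 15--31. Springer, 1983.

\bibitem{LR} Y.~Le Jan and O.~Raimond. Integration of Brownian vector fields. \emph{Ann. Probab.}, 30:826--873, 2002.

\bibitem{P} P.~E. Protter. \emph{Stochastic Integration and Differential Equations}. Springer, second edition, 2004.

\bibitem{T} B.~Tsirelson. Triple points: from non-Brownian filtrations to harmonic measures. \emph{Geom. Funct. Anal.}, 7:1096--1142, 1997.

\bibitem{WZ} H.~Wang and J.~Zhang. Forward backward SDEs in weak formulation. arXiv:1712.08982.

\bibitem{YW} T.~Yamada and S.~Watanabe. On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.}, 11:155--167, 1971.

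\end{thebibliography}

\end{document}
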